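# Optimal Convergence Orders of Event-Triggered and Sampled-Data Source Seeking for the Nonholonomic Unicycle

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, up to an additive constant, the worst-case number of control updates that a unicycle needs to come within $\varepsilon$ of the maximum of an unknown planar field. The field is strongly concave and smooth, with known derivative bounds, and need not be quadratic, separable or analytic. Sensing is continuous, sensing and motion are exact, controllers are deterministic, and the turning radius is unrestricted. Both velocities are held constant between updates, so probing is counted too. The optimal count is $\log_{\sqrt5}\ln(1/\varepsilon)+O(1)$ for event-triggered control and $\log_2\ln(1/\varepsilon)+O(1)$ for periodic or self-triggered control. Event triggering therefore saves about 13.9% of the updates as $\varepsilon\to0$, and no more. The lower bounds hold for analytic fields arbitrarily close to a quadratic. The matching controllers need no position sensor and admit any prescribed dwell time. The event-triggered one tunes only the forward velocity.

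## I. INTRODUCTION

When a vehicle receives its commands over a shared network, every new command has a cost. Event-triggered (ET) control reduces this cost by letting the measurements decide when a held input is replaced [1]. Periodic and self-triggered controllers fix the duration of each hold when it begins [2]. Quantitative comparisons between periodic and event-based sampling go back at least to [3].

Source seeking control (SSC) steers a vehicle without position information to the maximum of a measured signal [4]. Building on ET extremum seeking [5], Rodrigues, Oliveira and Krstić proposed ET-SSC for a unicycle in a quadratic field, as a way past the limitations of sampled-data implementations [6]. Their later design [7] gives practical exponential convergence for anisotropic quadratics, with a dwell time independent of the probing frequency. Both designs keep a continuous probing signal that is not counted as an update. Neither paper gives a lower bound on the number of updates, or compares the best ET controller with the best sampled-data controller.

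Wang and Sitaldin [8] count the moves of a robot that scans along circles. They reach gradient norm $\varepsilon$ in $O(\varepsilon^{-2})$ moves, allowing noise and nonconcave fields. They also bound from below the gradient error of a single scan, using a function that vanishes on the scanned circle. The closest precedent for an optimal *order* is the theorem of Brent, Winograd and Wolfe [9] that scalar root finding from function values has maximal order two. Our adversary follows their idea of adding perturbations that vanish wherever the function has been observed. Our estimator draws on circular gradient estimates and Poisson integrals [10], [11], and on Almansi-type expansions and polyharmonic interpolation from spheres [12], [13].

In this paper, we count every change of the actuator signals and find the optimal order of convergence per update. It is $\sqrt5$ for ET control and $2$ for periodic or self-triggered control. The mechanism is geometric. After several nested orbits, the possible source locations form a thin needle. An ET controller can leave its orbit at the point from which the next circle runs along that needle. A self-triggered controller must choose its exit point before the needle is known. To our knowledge, neither order has been established before for this problem. No result of [6] or [7] is used in the proofs.

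## II. PROBLEM FORMULATION

The vehicle has position $p\in\mathbb R^2$ and heading $\theta\in\mathbb R$, and obeys

$$\dot p=v\,[\cos\theta,\ \sin\theta]^\top,\qquad \dot\theta=\omega. \tag{1}$$

It measures $Q(p(t))$, where $Q$ is an unknown field with maximizer $p^*$.

**Assumption 1.** The field is $C^\infty$ on $\mathbb R^2$ and, for known constants $0<\mu<1$, $M\ge2$ and $\rho>0$,

$$\nabla^2Q\preceq-\mu I,\qquad |\partial^\alpha Q|\le M^{|\alpha|^2}\ \ (|\alpha|\ge2),\qquad |p(0)-p^*|\le\rho. \tag{2}$$

**Assumption 2.** Measurements, computations and the kinematics (1) are exact. Controllers are deterministic and may have arbitrary memory.

A controller can therefore obtain its pose relative to the initial pose by integrating its own commands.

### A. Held Linear and Angular Velocities

Let $0=t_0<t_1<\cdots$. During the $n$th *hold* $[t_{n-1},t_n)$, the input is a constant $(v_n,\omega_n)\in\mathbb R^2$. The vehicle then stays on a circle, a line or a point. We call this whole set the *carrier* $\mathcal C_n$, and write $w_n=p(t_n)$.

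**Definition 1.** A controller is *event-triggered* if its first input is fixed, and $t_n\le\infty$ and $(v_{n+1},\omega_{n+1})$ are determined by the restriction of $Q$ to $\mathcal C_1\cup\dots\cup\mathcal C_n$. It is *self-triggered* if, in addition, $t_n$ is determined by the restriction to $\mathcal C_1\cup\dots\cup\mathcal C_{n-1}$. It is *periodic* if $t_n=nT$.

This definition includes every causal triggering rule and every periodic sampled-data law with held inputs. It even reveals the unvisited parts of the carriers, which strengthens the lower bounds. The controllers designed below use only values actually measured.

Fix $T>0$. In both designs, each hold follows a counterclockwise circle, of radius $r=v/\omega$, through an angle in $[2\pi,4\pi)$. The ET controller keeps $\omega=2\pi/T$. The periodic controller sets $\omega$ equal to the angle divided by $T$. The vehicle passes between internally tangent circles at their common point.

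### B. Initial Estimate of the Source

One lap around a circle with center $c$ and small radius $r_0$ gives

$$\hat g(c)=\frac1{\pi r_0}\int_0^{2\pi}Q(c+r_0e_\phi)\,e_\phi\,d\phi,\qquad e_\phi=[\cos\phi,\ \sin\phi]^\top. \tag{3}$$

By the divergence theorem, this is the mean of $\nabla Q$ over the disc. Hence $|\hat g(c)-\nabla Q(c)|\le\Lambda r_0$, where $\Lambda=2M^4\ge\|\nabla^2Q\|$. The step $c^+=c+\hat g(c)/\Lambda$ satisfies

$$|c^+-p^*|\le(1-\mu/\Lambda)|c-p^*|+r_0.$$

Two circles $(c,r)$ and $(c+\Delta e,r'')$, with $|e|=1$ and $\Delta\ge0$, are joined by the circle of radius $r'=(r+r''+\Delta)/2$ and center $c+(r'-r)e$. This circle is internally tangent or equal to each of them. A gradient step thus takes three holds, each of a length known when it begins: measure for one lap, continue to the exit point, and transfer.

For suitable $r_0$, a fixed number $k_0$ of holds therefore yields an estimate $\hat p_0$ of any prescribed accuracy. The last transfer can end on any desired circle.

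### C. Field Estimate on Nested Orbits

Let $\lambda=\sqrt5$ for the ET design and $\lambda=2$ for the periodic design, and put

$$a_n=\exp(-\lambda^n-n^3),\qquad n\ge1. \tag{4}$$

Let $n_0=n_0(\mu,M)$ be the integer fixed in Appendix I, and obtain $|\hat p_0-p^*|\le a_{n_0+1}/100$.

Hold $k_0+n$, called *orbit* $n$, follows the boundary of a closed disc $D_n$ with center $c_n$ and radius $r_n$. Each disc lies inside the preceding one and touches its boundary at one point. Define

$$\operatorname{dep}_n(p)=r_n-|p-c_n|,\qquad \varphi_n(p)=|p-c_n|^2-r_n^2,\qquad \Pi_n=\varphi_1\cdots\varphi_n.$$

Choose $D_1$ with $r_1=a_1$ and $\operatorname{dep}_1(\hat p_0)=a_2$.

Start from $\hat Q_0=0$ and $\Pi_0=1$. After one lap of orbit $n$, let $U_n$ be the harmonic function in $D_n$ with boundary values $(Q-\hat Q_{n-1})/\Pi_{n-1}$, and set

$$\hat Q_n=\hat Q_{n-1}+\Pi_{n-1}U_n. \tag{5}$$

The quotient extends smoothly to the tangency point (Appendix I), and $U_n$ is its Poisson integral. For $n\ge n_0$, the source estimate and the needle direction are

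$$\hat p_n=\arg\max_{D_n}\hat Q_n,\qquad u_n=[\nabla^2\hat Q_n(\hat p_n)]^{-1}\nabla\Pi_n(\hat p_n). \tag{6}$$

For $n<n_0$, put $\hat p_n=\hat p_0$ and $u_n=0$. Both designs choose $D_{n+1}$ so that $\operatorname{dep}_{n+1}(\hat p_n)=a_{n+2}$.

### D. Event-Triggered Control Design

Take a unit vector $e_n\perp u_n$ with $e_n\cdot(\hat p_n-c_n)\ge0$. Define $D_{n+1}$ through the solution $s>0$ of

$$c_{n+1}=\hat p_n+se_n,\qquad r_{n+1}=s+a_{n+2},\qquad |c_{n+1}-c_n|+r_{n+1}=r_n. \tag{7}$$

Let $\bar w_n$ be the point where the two circles touch. If orbit $n$ began at $t_k$, the next event occurs at

$$t_{k+1}=\min\{t\ge t_k+T:\ p(t)=\bar w_n\}, \tag{8}$$

and the forward velocity becomes $2\pi r_{n+1}/T$.

### E. Periodic Control Design

Now the exit point must be known when orbit $n$ begins. Let $\bar w_n$ be the point of $\partial D_n$ nearest to $\hat p_{n-1}$, and let $\nu$ be the inward unit normal there. At the end of the orbit, put $y=\hat p_n-\bar w_n$ and

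$$r_{n+1}=\frac{|y|^2-a_{n+2}^2}{2(\nu\cdot y-a_{n+2})},\qquad c_{n+1}=\bar w_n+r_{n+1}\nu. \tag{9}$$

## III. CONVERGENCE ANALYSIS

Theorem 1 gives the convergence orders of the two designs. Theorem 2 shows that they cannot be improved.

**Theorem 1.** *Under Assumptions 1 and 2, for each design there is $k_0=k_0(\mu,M,\rho)$ such that, for every $T>0$,*

$$|p(t)-p^*|\le\exp(-\lambda^{\,n-k_0})\qquad\text{for all } n\ge k_0,\ t\ge t_n. \tag{10}$$

*For the ET design, $\lambda=\sqrt5$, the angular velocity is constant, and all inter-event times lie in $[T,2T)$. For the periodic design, $\lambda=2$ and the period is $T$. In both, the velocities are positive and $O(1/T)$, and there is no Zeno behavior.*

*Proof:* See Appendix I. $\square$

**Theorem 2.** *Let $Q_0(p)=-|p|^2/2$ and $\delta>0$. There is $B=B(\delta)$ with the following property. For every initial pose and every deterministic ET controller in the sense of Definition 1, some real-analytic, strongly concave field $Q$ satisfies*

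$$\sup_{\mathbb R^2}|\partial^\alpha(Q-Q_0)|\le\delta\,\alpha!\quad\text{for all }\alpha, \tag{11}$$

$$\operatorname{dist}(p^*,\mathcal C_1\cup\dots\cup\mathcal C_n)\ge\exp(-B\lambda^n)\quad\text{for every hold } n, \tag{12}$$

*with $\lambda=\sqrt5$. If the controller is self-triggered, the same holds with $\lambda=2$.*

*Proof:* See Appendix II. $\square$

Let $N_{\rm ET}(\varepsilon)$ be the least $N$ such that some ET controller comes within $\varepsilon$ of the source during its first $N$ holds, for every field satisfying (2). Define $N_{\rm self}$ and $N_{\rm per}$ in the same way.

**Corollary 1.** *Under Assumptions 1 and 2, as $\varepsilon\to0$,*

$$N_{\rm ET}(\varepsilon)=\frac{\ln\ln(1/\varepsilon)}{\ln\sqrt5}+O(1),\qquad N_{\rm self}(\varepsilon),\ N_{\rm per}(\varepsilon)=\frac{\ln\ln(1/\varepsilon)}{\ln2}+O(1). \tag{13}$$

*In particular, $N_{\rm ET}/N_{\rm per}\to\ln4/\ln5\approx0.861$.*

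*Proof:* Choose the origin so that $|p(0)|<\rho$. For small $\delta$, (11) implies (2). Now solve (10) and (12) for $n$, noting that periodic controllers are self-triggered. $\square$

## IV. DISCUSSION

*Heading-dependent signals.* The signal in [6] has the form $J=Q(p)-\frac12(\theta-\theta^*)^2$, with $Q$ quadratic. The counts (13) remain valid for seeking the pose $(p^*,\theta^*)$ when $Q$ ranges over (2). Indeed, the first hold is exactly one lap, so

$$J(t_1)-J(0)=-2\pi(\theta(0)-\theta^*+\pi).$$

The heading term is then known and can be subtracted. Two final holds, a rotation in place and a stop, set $\theta=\theta^*$. For the lower bound, fix $\theta^*$.

*Scope.* Theorem 1 dispenses with the continuously varying inputs of [6], [7]. Theorem 2 does not apply to schemes that receive such inputs free of charge. Some restriction of this kind is necessary, since an arbitrary free input could sweep the whole search region without any update. The results are asymptotic: $k_0$ is not optimized, and the orbit radii tend to zero. We claim no robustness to noise.

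## V. CONCLUSIONS

For deterministic, noise-free source seeking with held inputs in the class (2), the optimal order of convergence per update is $\sqrt5$ with event triggering and $2$ without it. Both orders are attained with any prescribed dwell time, so the asymptotic benefit of event triggering is exactly the factor $\ln4/\ln5$ in the number of updates. Randomized controllers and fields of finite smoothness are left for future work.

## APPENDIX I: PROOF OF THEOREM 1

Here $C$ depends only on $\mu$ and $M$, and $K_n$ denotes a bound of the form $e^{Cn^3}$. Both may change from line to line. On a given disc, write $|F|_k=\max_{|\alpha|=k}\sup|\partial^\alpha F|$.

Put $\ell_n=a_1a_2^2\cdots a_n^2$. By (4), $a_{n+1}\le e^{-9}a_n$ and

$$-\ln\ell_n=\frac{2\lambda}{\lambda-1}\lambda^n+\frac{n^4}2+O(n^3).$$

The coefficient $2\lambda/(\lambda-1)$ equals $\lambda^2$ if $\lambda=2$, and $(\lambda^2+\lambda)/2$ if $\lambda=\sqrt5$. Consequently, $K_n\ell_n=o(a_{n+1})$ in both cases, and

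$$K_n\ell_n=o(a_{n+2})\quad(\lambda=2),\qquad K_n\Big(\ell_na_{n+1}+\frac{\ell_n^2}{a_{n+1}}\Big)=o(a_{n+2})\quad(\lambda=\sqrt5). \tag{14}$$

### A. Estimation Error

For a smooth function $F$ on a closed disc $D$ with center $c$ and radius $r\le1$, let $U$ be the harmonic extension of $F|_{\partial D}$. Define $\mathcal T_DF=(F-U)/(|p-c|^2-r^2)$.

**Lemma 1.** *The function $\mathcal T_DF$ is smooth on $D$ and, uniformly in $r$,*

$$|\mathcal T_DF|_k\le e^{C(k+1)^2}\big(|F|_{k+2}+|F|_{k+3}\big).$$

*Proof:* First let $D$ be the unit disc, with complex coordinate $\zeta$. Let $S$ denote a bound of the form $e^{C(k+1)^2}\max_{i\le k+3}|F|_i$. Integration by parts bounds the $j$th Fourier coefficient of $F|_{\partial D}$ by $S(1+|j|)^{-k-3}$. Differentiating the series for $U$ in powers of $\zeta$ and $\bar\zeta$ gives $|U|_i\le S$ for $i\le k+1$. For $|p|\ge1/2$, the function $E=F-U$ satisfies

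$$E(p)=(|p|-1)\int_0^1\frac p{|p|}\cdot\nabla E\Big(sp+(1-s)\frac p{|p|}\Big)\,ds.$$

For $|p|\le1/2$, the denominator of $\mathcal T_DF$ is bounded away from zero. The product and chain rules now give smoothness and $|\mathcal T_DF|_k\le S$.

For $i\ge j$, the harmonic extension of $\zeta^i\bar\zeta^j$ is $\zeta^{i-j}$. With the conjugate identity, this shows that $\mathcal T_D$ lowers the degree of a polynomial by at least two. We may therefore subtract from $F$ its Taylor polynomial of degree $k+1$ without changing $|\mathcal T_DF|_k$. This proves the claim for $r=1$. Rescaling gives the bound with $|F|_{k+2}+r|F|_{k+3}$. $\square$

Let $(I_n)$ be the following statement: the discs $D_1\supsetneq\dots\supsetneq D_n$ are successively tangent, $a_j/4\le r_j\le2a_j$ for $j\le n$, and

$$|\operatorname{dep}_n(p^*)-a_{n+1}|\le a_{n+1}/100. \tag{15}$$

Under $(I_n)$, put $W_0=Q$ and $W_j=\mathcal T_{D_j}W_{j-1}$. By induction, $U_j$ is the harmonic extension of $W_{j-1}|_{\partial D_j}$, and

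$$Q=\hat Q_n+\Pi_nW_n\quad\text{on }D_n. \tag{16}$$

Applying Lemma 1 $n$ times involves only derivatives of $Q$ of orders $2$ to $3n+2$. By (2), $|W_n|_k\le K_n$ for $k\le2$.

**Lemma 2.** *If $(I_n)$ holds and $n$ exceeds a constant depending only on $\mu$ and $M$, then (6) is well defined and*

$$|\hat p_n-p^*|\le K_n\ell_n,\qquad \operatorname{dist}(\hat p_n-p^*,\mathbb Ru_n)\le K_n\big(\ell_na_{n+1}+\ell_n^2/a_n\big).$$

*Proof:* For $j<n$, every point of $D_n$ is within $2r_{j+1}$ of $\partial D_j$. Hence, on $D_n$ and for $k\le2$,

$$a_n^k|\varphi_j|_k\le Ca_ja_{j+1}\quad(j<n),\qquad a_n^k|\varphi_n|_k\le Ca_n^2.$$

Since $\prod_{j<n}a_ja_{j+1}=\ell_n/a_n$, (16) gives $|Q-\hat Q_n|_k\le K_n\ell_na_n^{1-k}$. For large $n$, it follows that $\nabla^2\hat Q_n\preceq-\mu I/2$. As $p^*\in D_n$, strong concavity gives

$$|\hat p_n-p^*|\le(2/\mu)|\nabla\hat Q_n(p^*)|\le K_n\ell_n.$$

By (15), $0<\operatorname{dep}_n(\hat p_n)\le2a_{n+1}$ for large $n$. Therefore $\nabla\hat Q_n(\hat p_n)=0$ and $|\Pi_n(\hat p_n)|\le K_n\ell_na_{n+1}$. Differentiating (16), we obtain

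$$\nabla Q(\hat p_n)=W_n(\hat p_n)\nabla\Pi_n(\hat p_n)+O(K_n\ell_na_{n+1}).$$

Taylor's formula and the bound on $|Q-\hat Q_n|_2$ also give

$$\nabla Q(\hat p_n)=\nabla^2\hat Q_n(\hat p_n)(\hat p_n-p^*)+O(K_n\ell_n^2/a_n).$$

Comparing the two expressions proves the second claim. $\square$

### B. Convergence and Dwell Time

Choose $n_0$ so that, for $n\ge n_0$, Lemma 2 applies, $K_n\ell_n\le a_{n+1}/100$, and the relevant left side of (14) is at most $a_{n+2}/100$. None of the constants involved depends on $n_0$.

Statement $(I_1)$ holds by construction. Assume $(I_n)$. If $n<n_0$, or if the design is periodic, then

$$|\hat p_n-p^*|\le a_{n+2}/100. \tag{17}$$

*Periodic design.* We have $\hat p_{n-1}=\bar w_n+a_{n+1}\nu$. Applying (17) at $n-1$ and $n$ gives $|y-a_{n+1}\nu|\le a_{n+1}/50$. Then (9) gives $r_{n+1}/a_{n+1}\in[0.4,0.6]$ and $|y-r_{n+1}\nu|=r_{n+1}-a_{n+2}$. Together with (17), this proves $(I_{n+1})$.

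*ET design.* The depth of $\hat p_n$ in $D_n$ lies between $0.98a_{n+1}$ and $1.02a_{n+1}$. For $s\ge0$, the function $|\hat p_n+se_n-c_n|+s$ has slope between $1$ and $2$. Thus (7) has a unique solution, and $a_{n+1}/4\le s<r_{n+1}\le2a_{n+1}$.

For $n<n_0$, (17) proves $(I_{n+1})$. For $n\ge n_0$, write $p^*-\hat p_n=\xi+\xi'$, where $\xi$ is the orthogonal projection onto $\mathbb Ru_n$. Since $\xi\perp e_n$, Lemma 2 and (14) give

$$\big||p^*-c_{n+1}|-s\big|\le\frac{|\xi|^2}{2s}+|\xi'|\le K_n\Big(\frac{\ell_n^2}{a_{n+1}}+\ell_na_{n+1}\Big)\le\frac{a_{n+2}}{100}.$$

This proves $(I_{n+1})$.

From the start of orbit $j$, the vehicle and the source both lie in $D_j$. Their distance is at most $4a_j\le\exp(-\lambda^{j-1})$, which is (10). Each hold sweeps an angle in $[2\pi,4\pi)$, and all radii are bounded in terms of $\mu$, $M$ and $\rho$. The statements on timing and velocities follow. $\square$

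## APPENDIX II: PROOF OF THEOREM 2

Here $C$, $O(\cdot)$ and $\asymp$ involve absolute constants only. For a polynomial, $\|\cdot\|$ is the largest modulus of a coefficient.

### A. Geometry of the Carriers

Let $d_j^0(p)$ and $R_j^0(p)\le\infty$ be the infimum and supremum of the distances from $p$ to points of $\mathcal C_j$. Put $d_j=\min(1,d_j^0)$ and $R_j=\min(1,R_j^0)$. For a circle with center $c$ and radius $r\ge0$, define

$$q_j(p)=\frac{|p-c|^2-r^2}{(1+d_j^0(0))(1+R_j^0(0))}.$$

The numerator has modulus $d_j^0R_j^0$, and its gradient has length $R_j^0\pm d_j^0$. For a line, let $q_j$ be the signed distance divided by $1+d_j^0(0)$. In all cases, on the unit disc,

$$\|q_j\|\asymp1,\qquad |q_j|\asymp d_jR_j,\qquad |\nabla q_j|\le CR_j. \tag{18}$$

With $m_0=1$ and empty products equal to one, define the functions

$$F_n=e^{-|p|^2}\prod_{j\le n}q_j,\qquad G_n=|F_n|+|\nabla F_n|,$$

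$$P_n=\prod_{j\le n}d_jR_j,\qquad m_n=\min_{j\le n}d_j,\qquad L_n=P_n/m_n.$$

On the unit disc, $G_n$ is $C^{n+1}$-Lipschitz and $G_{n+1}\le CG_n$. Off the carriers, (18) gives

$$C^{-n-1}P_n\le|F_n|\le G_n\le C^{n+1}L_n. \tag{19}$$

Consecutive carriers share the point $w_n$, so $R_{n+1}\ge d_n$. Hence, for $n\ge1$,

$$L_{n+1}/L_n=R_{n+1}\max(d_{n+1},m_n)\ge d_nm_n\ge m_n^2. \tag{20}$$

The next lemma is where the nonholonomic constraint enters.

**Lemma 3.** *(i) If $\mathcal C_n$ is not a point, then $q_{n+1}$ does not change sign on $\mathcal C_n$. (ii) At every $p$,*

$$R_{n+1}\max(d_n,d_{n+1})\ge\tfrac1{10}\min\big(|p-w_n|^2,\ d_nR_n\big).$$

*Proof:* Put $y=p-w_n$, and let $\nu$ be a unit normal to the heading at $t_n$. Both $q_n$ and $q_{n+1}$ are linear combinations of $|y|^2$ and $\nu\cdot y$. If $\mathcal C_n$ is not a point, then $\nu\cdot y$ is a constant multiple of $|y|^2$ on $\mathcal C_n$. This proves (i).

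Part (ii) is immediate if $R_{n+1}\ge R_n/10$. Otherwise, let $r$ and $r'$ be the signed radii of $\mathcal C_n$ and $\mathcal C_{n+1}$, with $1/r=0$ for a line. Then $|r'|,|y|\le R_{n+1}<1/10$ and $R_n^0\le|y|+2|r|$. Hence $|r'/r|\le1/4$ and $R_n^0\le3|r|$. In the identity

$$(1-r'/r)|y|^2=\big(|y|^2-2r'\nu\cdot y\big)-r'\big(|y|^2/r-2\nu\cdot y\big),$$

the first bracket on the right has modulus $d_{n+1}R_{n+1}$, and the second has modulus at most $3d_n$. Thus $\frac34|y|^2\le4R_{n+1}\max(d_n,d_{n+1})$. $\square$

### B. Construction of the Field

Fix a small absolute constant $\gamma>0$, and then a large constant $A=A(\delta)$. Put $\eta_k=e^{-A(k+1)^2}$. We construct fields $Q_n$ with sources $z_n$, starting from $Q_0$.

At stage $n\ge0$, run the controller on $Q_n$ to obtain $\mathcal C_1,\dots,\mathcal C_{n+1}$. Adding a multiple of $F_n$ to the field changes none of these carriers. For a self-triggered controller, it does not change $w_{n+1}$ either. If hold $n$ never ends, we stop with $Q=Q_n$ and use the estimates below only for the holds and exit points that exist. Otherwise, we make two moves.

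1. Put $Q_n'=Q_n+k\eta_{2n}F_n$, where $k\in\{0,\dots,5\}$ is chosen in Section C below. Let $z_n'$ be its source.

2. Put $\sigma_n=\eta_{2n+1}|F_n(z_n)|$. If $d_{n+1}(z_n')\ge\sigma_n$, set $Q_{n+1}=Q_n'$. If not, choose $z_{n+1}$ at distance exactly $\sigma_n$ from $\mathcal C_{n+1}$ and within $2\sigma_n$ of $z_n'$, by stepping outward from a nearest point of the carrier. Make it the source by setting
$$Q_{n+1}(p)=Q_n'(p)-\frac{F_n(p)}{F_n(z_{n+1})}\nabla Q_n'(z_{n+1})\cdot(p-z_{n+1}).$$

The second move reduces the distance to any point of $\mathcal C_{n+1}$ by a factor of at most three.

Let $s_n=12\eta_{2n}G_n(z_n)$, and let $\mathcal B_n$ be the closed disc of radius $2s_n$ about $z_n$.

**Lemma 4.** *For $A$ large, the following hold for all choices of $k$.*

*(i) All the fields satisfy (11) with $\min(\delta,\gamma)$ in place of $\delta$, and they converge to such a field $Q$.*

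*(ii) The discs $\mathcal B_n$ are nested, and $z_n',z_{n+1}\in\mathcal B_n$.*

*(iii) We have $s_n\le\gamma m_n(z_n)/(2n+2)$. On $\mathcal B_n$, each of $P_n$, $|F_n|$, $G_n$ and, for $j\le n$, each of $d_j$, $R_j$, $|p-w_j|$ varies by a factor of at most two.*

*Proof:* We argue by induction on the stage. Part (iii) is clear for $n=0$. For $n\ge1$, choose $j$ with $m_n(z_n)=d_j(z_n)$. Stage $j-1$ ensured $d_j(z_j)\ge\sigma_{j-1}$. By (19) and the induction hypothesis, at $z_n$,

$$L_n\le P_{j-1}\le C^{n+1}m_n/\eta_{2n-1}. \tag{21}$$

Thus $s_n\le C^{n+1}e^{-A(4n+1)}m_n(z_n)$. Part (iii) follows, because distances are 1-Lipschitz, $|\nabla F_n|/|F_n|\le C(n+1)/m_n$, and $G_n$ is $C^{n+1}$-Lipschitz.

On the complex strip $|\operatorname{Im}p_i|\le1$, the product of $F_n$ and an affine function of norm at most one is bounded by $(C(n+1))^{n+1}$. By Cauchy's estimates, the same number bounds each derivative $\partial^\alpha$ on $\mathbb R^2$, divided by $\alpha!$. Moreover, $\sum_n\eta_{2n}(C(n+1))^{n+1}\to0$ as $A\to\infty$. So (i) holds as long as every increment at stage $n$ is $F_n$ times an affine function of norm at most $C\eta_{2n}$. In that case, all Hessians lie between $-2I$ and $-I/2$, and all sources lie in $|p|\le1/2$.

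The first move has this form, and strong concavity gives $|z_n'-z_n|\le10\eta_{2n}|\nabla F_n(z_n)|$. Hence $|z_{n+1}-z_n|\le s_n$. The second move also has this form, since $|\nabla Q_n'(z_{n+1})|\le4\sigma_n$ and $|F_n(z_{n+1})|\ge|F_n(z_n)|/2$. Finally, $G_{n+1}(z_{n+1})\le CG_n(z_n)$ gives $s_{n+1}\le s_n/2$, which proves (ii). $\square$

The difference $Q-Q_n$ vanishes on $\mathcal C_1\cup\dots\cup\mathcal C_n$. Therefore $Q$ produces exactly the constructed carriers. Its source $p^*$ lies in every $\mathcal B_n$.

### C. Choice of the First Move

Write $X\lesssim Y$ if $X\le e^{B'(n+1)^2}Y$, where $B'$ depends only on $A$. Call $n$ a *record* if

$$n\ge2\qquad\text{and}\qquad d_n(z_n)\le\gamma m_{n-1}(z_n)/n.$$

By the second move, Lemma 4, (19) and (21), at $p^*$ we have

$$d_{n+1}\gtrsim P_n,\qquad P_n\lesssim G_n\lesssim L_n\lesssim m_n. \tag{22}$$

If $n\ge1$ is not a record, then $m_n\gtrsim m_{n-1}$. Since $P_n\le L_{n-1}m_{n-1}d_n$, we obtain

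$$m_n\gtrsim m_{n-1},\qquad L_n\lesssim m_nd_n\qquad(n\text{ not a record}). \tag{23}$$

**Lemma 5.** *The first moves can be chosen so that, at $p^*$ and for $n\ge1$:*

*(a) $P_{n+1}\gtrsim P_nL_n^2$.*

*(b) If the controller is self-triggered, then $|p^*-w_{n+1}|\gtrsim G_n$.*

*(c) If $n$ is a record, then $G_n\gtrsim L_n$.*

*(d) If $n$ is a record and $n+1$ is not, then $G_{n+1}\gtrsim L_{n+1}(L_n/m_n)^2$.*

*Proof:* Take $k=0$ at stage $0$. Conditions involving $w_{n+1}$ are imposed only for self-triggered controllers.

*Case 1: $n$ is not a record.* For any $k$, (22) and (23) give

$$d_{n+1}R_{n+1}\gtrsim P_nd_n=L_nm_nd_n\gtrsim L_n^2,$$

which is (a). The sources for $k=0$ and $k=1$ are at least $\eta_{2n}|\nabla F_n(z_n)|/2$ apart. Choose the one farther from $w_{n+1}$. After the second move, the distance to $w_{n+1}$ is at least $\max(\sigma_n,\eta_{2n}|\nabla F_n(z_n)|/12)$. Lemma 4 then gives (b).

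*Case 2: $n$ is a record.* Put $m=d_n(z_n)$ and

$$f(y)=\frac{F_n(z_n+my)}{F_n(z_n)},\qquad g(y)=q_{n+1}(z_n+my),\qquad h=\frac{\eta_{2n}F_n(z_n)}{m^2}.$$

By (18), each factor $q_j(z_n+my)/q_j(z_n)$ with $j<n$ is $1+O(\gamma/n)$, coefficientwise. Since $R_n\ge d_{n-1}\ge m/\gamma$ at $z_n$, the factor with $j=n$ is $1+\nu\cdot y+O(\gamma)$ for some unit vector $\nu$. The Gaussian factor is $1+O(\gamma)$. Therefore

$$f(y)=1+\nu\cdot y+O(\gamma)\quad\text{in }C^4(\{|y|\le3\}). \tag{24}$$

This proves (c). It also gives $|h|\le2\eta_{2n}G_n(z_n)/m\le\gamma$, by Lemma 4(iii). By (19), $m|h|\gtrsim L_n$.

Write the six candidate sources as $z_n+my_k$. Strong concavity gives $|y_k|\le C|h|$. They solve

$$m^{-1}\nabla Q_n(z_n+my_k)+kh\nabla f(y_k)=0.$$

Here $H=-\nabla^2Q_n(z_n)=I+O(\gamma)$, and the third derivatives of $Q_n$ are $O(\gamma)$. With (24), this yields

$$y_k=khu+O(\gamma h^2),\qquad u=H^{-1}\nabla f(0)=\nu+O(\gamma). \tag{25}$$

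Let $\psi(\tau)=g(\tau u)$. We claim that $\|\psi\|\asymp\|g\|$. With $e=u/|u|$, write

$$g(y)=g_0+g_1\,e\cdot y+g_2|y|^2+\beta\,e^\perp\cdot y,$$

so that $\|\psi\|\asymp\max_i|g_i|$. By (24), $f$ has zeros $y_\pm=\tau_\pm e\pm e^\perp$ with $\tau_\pm\in(-2,0)$. They correspond to points of $\mathcal C_n$, since the other factors of $f$ do not vanish there. Lemma 3(i) gives $g(y_+)g(y_-)\ge0$. Hence $|\beta|\le C\max_i|g_i|$, and the claim follows.

Let $\chi$ be the Taylor polynomial of degree two, at zero, of $\frac d{d\tau}(fg)(\tau u)$. By (24),

$$\chi=((1+\tau)\psi)'+O(\gamma\|g\|).$$

The map $\psi\mapsto((1+\tau)\psi)'$ is injective on polynomials of degree at most two. Thus $\|\chi\|\asymp\|g\|$ for small $\gamma$.

By Lagrange interpolation at three nodes, each of the inequalities

$$|\psi(kh)|\ge\|g\|h^2/C,\qquad|\chi(kh)|\ge\|g\|h^2/C$$

fails for at most two values of $k\in\{0,\dots,5\}$. By (25), at most one candidate is within $m|h|/4$ of $w_{n+1}$. Choose $k$ outside these at most five exceptions.

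By (25) and $|h|\le\gamma$, both $g(y_k)-\psi(kh)$ and $u\cdot\nabla(fg)(y_k)-\chi(kh)$ are $O(\gamma\|g\|h^2)$. For small $\gamma$, it follows that

$$|q_{n+1}(z_n')|\ge\frac{\|g\|h^2}C,\qquad|\nabla F_{n+1}(z_n')|\ge\frac{|F_n(z_n)|\,\|g\|h^2}{Cm}. \tag{26}$$

By (18), $\|g\|\ge m^2/C$. The first bound in (26) thus gives $d_{n+1}R_{n+1}\gtrsim L_n^2$ at $z_n'$. In the self-triggered case, we also have $|z_n'-w_{n+1}|\gtrsim L_n\gtrsim G_n$. The second move and all later stages lose only constant factors in these distances. This proves (a) and (b).

If the second move changes the field, then $d_{n+1}(z_{n+1})=\sigma_n\le s_n$, so $n+1$ is a record by Lemma 4(iii). Under the hypothesis of (d), therefore, $z_{n+1}=z_n'$. Since $\|g\|\ge|q_{n+1}(z_n')|/C$, the second bound in (26) gives

$$G_{n+1}\gtrsim(P_{n+1}/m_n)(L_n/m_n)^2$$

at $z_{n+1}$, and hence at $p^*$. Finally, $m_{n+1}\gtrsim m_n$ by (23), which proves (d). $\square$

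### D. The Event-Triggered Bound

From now on, all functions are evaluated at $p^*$. By (20), $L_{n+1}\ge P_nm_n$. Applying Lemma 5(a) twice gives

$$P_{n+2}\gtrsim P_{n+1}L_{n+1}^2\gtrsim P_nL_n^2(P_nm_n)^2=P_n^5.$$

Thus $x_n=-\ln P_n$ satisfies $x_{n+2}\le5x_n+B'(n+1)^2$. By (22), $x_1$ and $x_2$ are bounded in terms of $A$. Since $\sum_n(n+1)^25^{-n/2}<\infty$, we obtain $x_n\le B\,5^{n/2}$. As $m_n\ge P_n$, this proves (12) with $\lambda=\sqrt5$.

### E. The Self-Triggered Bound

Let $\Gamma_n=G_n$ if $n$ is a record, and $\Gamma_n=\min(G_n,m_n^2)$ otherwise. Put $V_n=L_n\Gamma_{n-1}$. We show that

$$V_{n+1}\gtrsim V_n^2\qquad(n\ge2). \tag{27}$$

Suppose that $n$ is a record, so that $m_n\asymp d_n$. By (20), Lemma 3(ii), Lemma 5(a),(b) and (22),

$$L_{n+1}/L_n\gtrsim\min\big(|p^*-w_n|^2,\ d_nR_n\big)\gtrsim G_{n-1}^2.$$

Also, $\Gamma_n\gtrsim L_n$ by Lemma 5(c). This gives (27).

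Suppose that $n$ is not a record. We must bound both $L_{n+1}m_n^2$ and $L_{n+1}G_n$. By (20), (22) and (23),

$$L_{n+1}m_n^2\ge L_nd_nm_n^3\gtrsim L_n^2m_{n-1}^2\gtrsim L_n^2G_{n-1}^2\ge V_n^2.$$

If $n-1$ is a record, then (20), (23) and Lemma 5(d) give

$$L_{n+1}G_n\ge L_nm_n^2G_n\gtrsim L_n^2L_{n-1}^2\gtrsim V_n^2.$$

If $n-1$ is not a record, then $G_n\gtrsim P_n=L_nm_n$ gives

$$L_{n+1}G_n\gtrsim L_n^2m_n^3\gtrsim L_n^2m_{n-1}^4\ge V_n^2.$$

This proves (27). By (22), $V_2$ is bounded below in terms of $A$. Taking logarithms and iterating (27) gives $V_n\ge\exp(-B2^n)$. Finally, $m_n\gtrsim L_n\gtrsim V_n$. After increasing $B$, this proves (12) with $\lambda=2$. $\square$
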